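# On Feasibility and Solvability for $L^*$-Matrices in the Dynamic Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Danao's class $L^*$ consists of the matrices whose linear complementarity problem has only the trivial solution for every nonzero $q\ge0$. For these matrices, feasibility implies solvability. We ask whether this remains true in the dynamic complementarity (Skorokhod) problem, where $q$ is a continuous path. For an $L^*$-matrix of order $n\ge2$ that is not strictly semimonotone, we prove that (a) it is true when $q$ has bounded variation, (b) it is true for all continuous $q$ iff a one-sided relaxation process has bounded length, (c) this property is preserved by transposition and holds in the symmetric case, and (d) the property is described by two cubic inequalities when $n=3$, but is not semialgebraic for any $n\ge5$.

**Keywords.** Dynamic complementarity problem, Skorokhod problem, $Q_0$-matrices, semimonotone matrices, relaxation.

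## 1. Introduction

Let $M\in R^{n\times n}$ and let $q:[0,1]\to R^n$ be continuous with $q(0)\ge0$. The dynamic complementarity problem DCP$(q,M)$ asks for continuous paths $w,z$ such that

$$w(t)=q(t)+Mz(t), \tag{1}$$

$$w(t)\ge0,\qquad z(0)=0,\qquad z\text{ is nondecreasing}, \tag{2}$$

$$\int_0^1 w^T\,dz=0. \tag{3}$$

The name is Mandelbaum's (see Bass [2]). In probability and queueing theory this is the Skorokhod problem in the orthant. A path $z$ satisfying (1) and (2) is called feasible. By analogy with the class $Q_0$ of the linear complementarity problem LCP$(q,M)$, we write $M\in DQ_0$ if every feasible DCP$(q,M)$ has a solution.

For a matrix in the strictly semimonotone class $L_*$, every LCP is solvable. This carries over to continuous time: every DCP$(q,M)$ is solvable iff $M\in L_*$ (Bernard and El Kharroubi [3]; Mandelbaum and Van der Heyden [11]). Danao [7] enlarged $L_*$ to $L^*$ and proved that $L^*\subseteq Q_0$. For the new matrices, which form the class $L_*'=L^*\setminus L_*$, the LCP is solvable exactly on a halfspace. It follows that every time discretization of a feasible DCP can be solved, one LCP at a time. It is therefore natural to ask whether Danao's theorem also carries over, that is, whether $L^*\subseteq DQ_0$.

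We have not found this question in the literature. For Z-matrices a positive answer comes from the least-element theory of Chen and Mandelbaum [5]. Dupuis and Ishii [8] and Krejčí and Vladimirov [10] obtain existence and Lipschitz continuity of solutions under conditions that require certain linear projections to have bounded products. Ramanan [12] shows that, in related singular problems, continuous data can call for an infinite amount of pushing, and she extends the notion of solution to allow it. Our question is whether this can happen although a finite amount would keep $w$ nonnegative.

It can, already for a positive semidefinite matrix of order three. We attach to each $M\in L_*'$ a number $\kappa(M)\le\infty$ and prove that $M\in DQ_0$ iff $\kappa(M)<\infty$. In that case $\kappa(M)$ is the best constant with which a solution can be bounded by every feasible path. Otherwise solvability fails for a feasible $q$ that is Hölder continuous with every exponent below 1, although it never fails for a feasible $q$ of bounded variation.

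We deduce that $L_*'\cap DQ_0$ is closed under transposition, is open in $L_*'$, and contains the symmetric $L_*'$-matrices. We describe it explicitly in order three. Finally, we show that in each order $n\ge5$ no finite Boolean combination of polynomial inequalities describes it. We do not decide whether such a description exists for $n=4$.

## 2. Further Definitions and Notations

We assume $n\ge2$. The entries of $M$ are $m_{ij}$ and its columns are $M_{\cdot j}$. The unit vectors are $e_j$, and $e$ is their sum. We use the norm $|x|=\sum|x_i|$ and the induced matrix norm $\|M\|$, and we put $a^-=\max(-a,0)$. The oscillation and total variation of a path on $[s,t]$ are $\mathrm{Osc}(q;s,t)$ and $\mathrm{Var}(q;s,t)$.

The LCP$(q,M)$ asks for $z\ge0$ with $q+Mz\ge0$ and $z^T(q+Mz)=0$. The classes we use are:

- $L_*$: $z=0$ is the only solution of LCP$(q,M)$ for every $q\ge0$;
- $L^*$: the same holds for every nonzero $q\ge0$;
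- $L_*'=L^*\setminus L_*$;
- $DQ_0$: every feasible DCP$(q,M)$ is solvable.

Each is invariant under positive scaling of rows and columns. The class $L_*$ coincides with the completely-$S$ matrices and is closed under transposition (Cottle, Pang and Stone [6, Section 3.9]).

**Theorem 2.1.** (Danao [7]). If $M\in L_*'$, then $M$ has rank $n-1$ and there are $u,p>0$ with $Mu=0$ and $p^TM=0$. The columns of $-M$ generate, as a cone, the hyperplane $H=\{x\mid p^Tx=0\}$. The LCP$(q,M)$ is solvable iff $p^Tq\ge0$.

**Lemma 2.1.**

(i) $M\in L^*$ iff
$$0\ne z\ge0,\quad z_i(Mz)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad z>0,\quad Mz=0. \tag{4}$$

(ii) If $M\in L_*'$, then its proper principal submatrices are in $L_*$, its diagonal is positive, and $M^T\in L_*'$.

Proof: (i) A nonzero $z$ solves LCP$(q,M)$ for some $q\ge0$ iff it satisfies the hypothesis of (4). Then $q_i=-(Mz)_i$ where $z_i>0$, and the other $q_i$ may be any large numbers. So $q$ can be chosen nonzero unless $z>0$ and $Mz=0$.

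(ii) The first two claims follow by applying (4) to vectors with a zero component. The proper principal submatrices of $M^T$ are then in $L_*$ as well. Hence a vector $z$ satisfying the hypothesis of (4) for $M^T$ is positive. Thus $M^Tz\le0$, and $u^TM^Tz=0$ gives $M^Tz=0$. Finally, $M^Tp=0$ shows that $M^T\notin L_*$. □

## 3. The Relaxation Runs of an $L_*'$-Matrix

In this section and the next, $M\in L_*'$ and $u,p,H$ are as in Theorem 2.1.

**Definition 3.1.** A *step* at $i$ of size $t$ replaces $x\in R^n$ by $x+tM_{\cdot i}$, where $0\le t\le x_i^-/m_{ii}$. The step is *full* if $t=x_i^-/m_{ii}$, and its result is then written $P_ix$. A *run* is a finite sequence of steps, of sizes $t_k$ at indices $i_k$. Its *total* is $z=\sum t_ke_{i_k}$ and its *length* is $|z|$.

Let $V_N(x)$ be the supremum of the lengths of the runs from $x$ with at most $N$ steps, and put
$$V(x)=\sup_N V_N(x),\qquad \kappa(M)=\max_j V(-M_{\cdot j}).$$

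Only negative components may be corrected in a run. Thus $V$ is a one-sided counterpart of the norms used for $\ell$-paracontracting projections in [10]. If $z$ is the total of a run from $x$, then clearly
$$|z|+V(x+Mz)\le V(x). \tag{5}$$

**Lemma 3.1.**

(i) The total of a run from $x'+x''$ is the sum of the totals of a run from $x'$ and a run from $x''$, both with the same sequence of indices as the given run.

(ii) $V_N$ and $V$ are sublinear, and they are unchanged if only full steps are allowed.

(iii) $\kappa(M)<\infty$ iff $V$ is finite on $H$. In that case $V$ is Lipschitz on $H$.

Proof: (i) Since $(x_i'+x_i'')^-\le (x_i')^-+(x_i'')^-$, the first step splits into a step from $x'$ and a step from $x''$. Continue by induction.

(ii) Let $F_\omega(x)$ be the supremum of the lengths of the runs from $x$ with index sequence $\omega$. It is finite, positively homogeneous and, by (i), subadditive. Hence $V_N$ and $V$ are sublinear. Moreover,
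$$F_{i\omega}(x)=\sup\{t+F_\omega(x+tM_{\cdot i})\mid 0\le t\le x_i^-/m_{ii}\}.$$
The expression in braces is convex in $t$, so the supremum is attained at an endpoint. By induction, every step may be taken full or of size zero. Steps of size zero can be deleted.

(iii) This follows from sublinearity, since the vectors $-M_{\cdot j}$ generate $H$. □

The next lemma relates runs for $M$ to runs for $M^T$. A related duality for linear projections is used by Dupuis and Ramanan [9].

**Lemma 3.2.** Let $z$ be the total of an $M$-run from $x$. There is an $M^T$-run from $-e$, consisting of full steps, whose total $\ell$ satisfies $|z|\le-x^T\ell$.

Proof: We may assume that the given steps, at $i_1,\dots,i_N$, have positive sizes $t_1,\dots,t_N$. Starting from $-e$, take full $M^T$-steps at $i_N,\dots,i_1$, in this order, and call their sizes $s_N,\dots,s_1$. By the definition of a step,
$$\sum_{k\le l}m_{i_li_k}t_k\le-x_{i_l}\quad\text{for each }l,\qquad\quad \sum_{l\ge k}s_lm_{i_li_k}\ge1\quad\text{for each }k.$$
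Therefore
$$\sum_kt_k\le\sum_{k\le l}s_lm_{i_li_k}t_k\le-\sum_ls_lx_{i_l}=-x^T\ell.\qquad\square$$

**Theorem 3.1.** The following are equivalent:

(i) $\kappa(M)<\infty$;

(ii) the set of all points $P_{i_N}\cdots P_{i_1}(-e)$ is bounded;

(iii) $\kappa(M^T)<\infty$.

Proof: (i) ⇒ (ii). Since $p>0$, there is $c>0$ such that every $x\in H$ has a component at least $c|x|$ and a component at most $-c|x|$. With Lemma 3.1(iii), this shows that on $H$ the function $V$ lies between two positive multiples of the norm.

Consider first a run from $-e$ in which some index $j$ is not used before the last step. Without that step, it is also a run from the point of $H$ that agrees with $-e$ outside component $j$. Its length, and hence the size of the last step, is therefore bounded. So all such runs have length at most a constant $K$.

Now take any run from $-e$ with steps of positive size. Cut it into consecutive rounds, ending a round as soon as every index has been used in it. The last round may be incomplete. Suppose a round leads from $x-e$ to $\tilde x-e$, where $x,\tilde x\in H$. By Lemma 3.1(i), its total is $z'+z''$, where $z'$ comes from a run from $x$ and $z''$ from a run from $-e$. By the preceding paragraph, $|z''|\le K$. Sublinearity and (5) give
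$$V(\tilde x)\le V(x)-|z'|+C_1$$
for a constant $C_1$.

If the round is complete, every component is negative at some moment during it. Applying this to the largest component of $x$ gives
$$c|x|\le1+\|M\|(|z'|+K).$$
Hence $V(\tilde x)\le(1-\gamma)V(x)+C_2$ for constants $\gamma\in(0,1)$ and $C_2$. The first round starts with $x=0$, so at the end of the run $V(\tilde x)\le C_2/\gamma+C_1$. This proves (ii).

(ii) ⇒ (iii). Apply Lemma 3.2 to $M^T$. The length of an $M^T$-run from $-M^Te_j$ is at most $(M\ell)_j$, where $-e+M\ell$ belongs to the set in (ii).

(iii) ⇒ (i). Apply the implication (i) ⇒ (iii) to $M^T\in L_*'$. □

## 4. The $L_*'$-Matrices in $DQ_0$

We use the following result on strictly semimonotone matrices.

**Theorem 4.1.** (Bernard and El Kharroubi [3]; see also Williams [13]). If $A\in L_*$, then every DCP$(q,A)$ has a solution. There is a constant $c$, depending only on $A$, such that every solution satisfies $|z(t)-z(s)|\le c\,\mathrm{Osc}(q;s,t)$.

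A standard localization transfers part of this to $M$.

**Lemma 4.1.** There is a constant $C$, depending only on $M$, with the following properties.

(i) Every solution of DCP$(q,M)$ satisfies $|w(t)-w(s)|\le C\,\mathrm{Osc}(q;s,t)$.

(ii) If $p^Tq>0$ on $[s,t]$, every solution satisfies $|z(t)-z(s)|\le C\,\mathrm{Var}(q;s,t)$.

(iii) If $p^Tq>0$ on $[0,1]$, a solution exists.

Proof: Let $c$ serve in Theorem 4.1 for all principal submatrices of order $n-1$. Put $c'=1+c\|M\|$ and $\delta=\mathrm{Osc}(q;s,t)$.

Suppose $w_j(s)>c'\delta$ for some $j$. Until $w_j$ vanishes, $z_j$ is constant and the other components solve a problem of order $n-1$. During that time $z$ changes by at most $c\delta$ and $w$ by at most $c'\delta$. So $w_j$ does not vanish, and these bounds hold on all of $[s,t]$.

If there is no such $j$, then $p^Tw=p^Tq$ and $w\ge0$ show that $|w(s)|$ and $|w(t)|$ are both at most a constant times $\delta$. This proves (i).

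On a compact interval where $p^Tq>0$, we have $\max_jw_j\ge\mu$, where $\mu=\min p^Tq/|p|>0$. Divide the interval into pieces on which $c'\,\mathrm{Osc}(q)<\mu$. Summing the bounds for $z$ gives (ii).

For (iii), construct the solution piece by piece. Choose $j$ with $w_j\ge\mu$ at the start of the piece, hold $z_j$ constant, and solve for the other components by Theorem 4.1. The same estimate keeps $w_j$ positive. □

Suppose that $p^Tq\ge0$ on $[0,1]$, as is the case whenever the problem is feasible. For $\varepsilon>0$, Lemma 4.1(iii) provides a solution $(w^\varepsilon;z^\varepsilon)$ of DCP$(q+\varepsilon e,M)$. If the paths $z^\varepsilon$ are equicontinuous, a subsequence converges uniformly as $\varepsilon\to0$. The limit solves DCP$(q,M)$: condition (3) passes to the limit because $w^\varepsilon$ converges uniformly and the measures $dz^\varepsilon$ converge weakly.

**Theorem 4.2.** Let $M\in L_*'$ and let $q$ be continuous and of bounded variation, with $q(0)\ge0$. Then DCP$(q,M)$ is solvable iff it is feasible iff $p^Tq\ge0$ on $[0,1]$.

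Proof: If $p^Tq\ge0$, the paths $z^\varepsilon$ are equicontinuous by Lemma 4.1(ii), so a solution exists. The other implications are clear. □

Next we show that suitable data force a solution to follow any given run. The device of building $q$ from a prescribed polygonal path goes back to Mandelbaum's nonuniqueness example [2].

**Lemma 4.2.** Let $a\ge0$, $x=-Ma$ and $L<V(x)$. There are a piecewise linear path $q$ with $q(0)=0$ and $q(1)=x$, and a feasible path $y$ with $y(1)=a$, such that every solution of DCP$(q,M)$ has $|z(1)|>L$.

Proof: Choose a run from $x$ of length greater than $L$, with steps of positive sizes $t_k$ at $i_k$. Let $R$ exceed the norms of all points visited by the run. We define $q$ and $y$ in three phases.

*Phase 1.* Let $q$ move linearly from $0$ to $Re$, and $y$ from $0$ to $a$. Then $q+My$ is a nonnegative multiple of $Re-x\ge0$. From now on $y=a$.

By Lemma 4.1(ii) and continuity, any solution is Lipschitz in this phase. At an interior point of differentiability, $\dot z_i>0$ implies $w_i=0$, hence $\dot w_i=0$, hence $(M\dot z)_i=-\dot q_i<0$. By (4), $\dot z=0$. So the phase ends with $z=0$ and $w=Re$.

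*Phase 2.* Starting from $(\bar w;\bar z)=(Re;0)$, make three linear moves for each $k$ in turn:

1. lower $\bar w_{i_k}$ to $0$;
2. increase $\bar z_{i_k}$ by $t_k$;
3. raise $\bar w_{i_k}$ to $R$.

Put $q=\bar w-M\bar z$, so that $(\bar w;\bar z)$ is a solution. We have $q+My=\bar w-(x+M\bar z)$, and $x+M\bar z$ traces the run. During the three moves, its component $i_k$ is nonpositive and its other components are less than $R$. Thus $y$ remains feasible.

Any solution that agrees with $(\bar w;\bar z)$ before the three moves agrees with it throughout them. Indeed, until some $w_j$ with $j\ne i_k$ vanishes, only $z_{i_k}$ can move, and it solves a one-dimensional Skorokhod problem, whose solution is unique. Hence $w_j$ stays equal to $R$ for $j\ne i_k$. So the phase ends with $|z|>L$.

*Phase 3.* Let $q$ move linearly to $x$. Then $q+My$ moves linearly from a nonnegative vector to $0$. □

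**Theorem 4.3.** Let $M\in L_*'$. Then $M\in DQ_0$ iff $\kappa(M)<\infty$. More precisely:

(i) If $\kappa(M)<\infty$, every feasible DCP$(q,M)$ has a solution such that
$$|z(t)|\le\kappa(M)\,|y(t)|$$
for all $t$ and all feasible paths $y$. No smaller constant has this property.

(ii) If $\kappa(M)=\infty$, there is a path $q$, Hölder continuous with every exponent $\gamma\in(0,1)$, for which DCP$(q,M)$ is feasible and has no solution.

Proof: (i) Let $y$ be feasible and put
$$x^\varepsilon=M(z^\varepsilon-y)=w^\varepsilon-\varepsilon e-(q+My).$$
This path lies in $H$, and $x_i^\varepsilon\le-\varepsilon$ whenever $w_i^\varepsilon=0$. We claim that for $s<t$,
$$|z^\varepsilon(t)-z^\varepsilon(s)|\le V(x^\varepsilon(s))-V(x^\varepsilon(t))+\kappa(M)\,|y(t)-y(s)|. \tag{6}$$

Both sides are additive over adjacent intervals, so we may take $t-s$ as small as we wish. Write $\Delta z$ and $\Delta y$ for the two increments. By uniform continuity, we may assume that $\|M\|\,|\Delta z|\le\varepsilon/2$ and that $x_i^\varepsilon(s)\le-\varepsilon/2$ whenever $\Delta z_i>0$. Then $\Delta z$ is the total of a run from $x^\varepsilon(s)$, with one step for each such $i$. By sublinearity and (5),
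$$V(x^\varepsilon(t))\le V(x^\varepsilon(s)+M\Delta z)+V(-M\Delta y)\le V(x^\varepsilon(s))-|\Delta z|+\kappa(M)|\Delta y|.$$
This proves (6).

By Lemma 4.1(i), the paths $w^\varepsilon$, and hence the paths $x^\varepsilon$, are equicontinuous. Since $V$ is Lipschitz on $H$, (6) shows that the paths $z^\varepsilon$ are equicontinuous. So a subsequence converges to a solution.

Taking $s=0$ in (6) gives $|z^\varepsilon(t)|\le\kappa(M)|y(t)|$ for every feasible $y$, and this passes to the limit. Lemma 4.2 with $a=e_j$ shows that the constant cannot be lowered.

(ii) Choose $a=e_j$ so that $x=-Ma$ has $V(x)=\infty$. For $k\ge1$, let $q^k,y^k$ be given by Lemma 4.2 with $L=2^k$, and let $\Lambda_k$ be a Lipschitz constant of $q^k(t)-tx$.

Divide $J_k=[1-2^{1-k},\,1-2^{-k}]$ into equal pieces, of a length $h_k$ so small that $\Lambda_k\le h_k^{-1/k}$. On each piece $[s,s+h_k]$ put
$$q(t)=sx+h_k\,q^k\!\left(\frac{t-s}{h_k}\right),\qquad y(t)=sa+h_k\,y^k\!\left(\frac{t-s}{h_k}\right).$$
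Finally, put $q(1)=x$ and $y(1)=a$.

The function $r(t)=q(t)-tx$ vanishes at all division points. For $t,t'\in J_k$ it satisfies
$$|r(t)-r(t')|\le\Lambda_k\min(|t-t'|,h_k)\le\Lambda_kh_k^{1-\gamma}|t-t'|^\gamma.$$
For each $\gamma<1$, the coefficient is bounded in $k$. Hence $q$ is $\gamma$-Hölder on $[0,1]$. The path $y$ is continuous and feasible.

Suppose $(w;z)$ is a solution. At each division point $p^Tw=p^Tq=0$, so $w=0$. On each piece of $J_k$, the solution is therefore a rescaled solution of DCP$(q^k,M)$, and $|z|$ increases by more than $2^kh_k$. So $|z|$ increases by more than 1 on every $J_k$, which is impossible. □

For symmetric matrices we use one more known result.

**Theorem 4.4.** (Aharoni, Duchet and Wajnryb [1]). In a finite-dimensional Euclidean space, every sequence obtained by successive orthogonal projections onto members of a finite family of affine hyperplanes is bounded.

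For a fixed starting point the bound is uniform over all sequences. Otherwise, since projections are nonexpansive, the set of points reachable from any point would be unbounded, and concatenation would produce an unbounded sequence.

**Corollary 4.1.** The class $L_*'\cap DQ_0$

(i) is closed under transposition;

(ii) contains every symmetric $L_*'$-matrix;

(iii) is open in $L_*'$.

Proof: (i) Combine Theorems 3.1 and 4.3.

(ii) Let $M$ be symmetric. If $z^TMz$ had a negative minimum on the unit simplex, a minimizer would have $(Mz)_i<0$ on its support, contrary to (4). For any $v$ and large $\lambda$, it follows that $v^TMv=(v+\lambda u)^TM(v+\lambda u)\ge0$. Hence $M=G^TG$ for some $G$.

The points of a run from $-e$ have the form $-e+G^Tv$, with $v=0$ initially. A full step of positive size at $i$ projects $v$ orthogonally onto the hyperplane $G_{\cdot i}^Tv=1$. Theorem 4.4 now gives condition (ii) of Theorem 3.1.

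(iii) Let $\kappa(M)<\infty$ and let $M'\in L_*'$ be close to $M$. The normalized positive left null vector varies continuously on $L_*'$. After row and column scalings close to the identity, we may therefore assume that $M'$ has the same $p$ and the same diagonal as $M$. An $M'$-step of size $t$ from $x\in H$ then satisfies
$$V(x+tM'_{\cdot i})\le V(x)-t+t\,V(M'_{\cdot i}-M_{\cdot i})\le V(x)-t/2.$$
So every $M'$-run from $x$ has length at most $2V(x)$. □

**Remark 4.1.** If $M$ is a Z-matrix, induction on the number of steps shows that the total of a run from $-M_{\cdot j}$ is at most $e_j$. Thus $\kappa(M)=1$, in agreement with [5]. This covers all $L_*'$-matrices of order two.

## 5. The Matrices of Order Three

**Theorem 5.1.** Let $M\in L_*'\cap R^{3\times3}$. Then $M\in DQ_0$ iff
$$m_{12}m_{23}m_{31}<m_{11}m_{22}m_{33}\quad\text{and}\quad m_{21}m_{32}m_{13}<m_{11}m_{22}m_{33}. \tag{7}$$

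Proof: Positive row and column scalings preserve (7), so we may assume $u=p=e$. Then
$$M=\begin{bmatrix}a+c&d-a&-d-c\\-d-a&a+b&d-b\\d-c&-d-b&b+c\end{bmatrix}$$
for some real $a,b,c,d$. All principal minors of order two equal $\mu=ab+bc+ca+d^2$.

Choose an entry $m_{ji}<0$. The vector $z=m_{jj}e_i-m_{ji}e_j\ge0$ has $(Mz)_j=0$ and $(Mz)_i=\mu$. By (4), $\mu>0$.

Consider runs in $H$ made of full steps of positive size. After a step at $i$, the point is a nonnegative multiple of $e_l-e_j$, where $\{i,j,l\}=\{1,2,3\}$. If it is nonzero, the next step must be at $j$, and
$$P_j(e_l-e_j)=\frac{m_{ij}}{m_{jj}}(e_i-e_l). \tag{8}$$
Thus the indices $i,j$ are followed by $l$ if $m_{ij}>0$ and by $i$ if $m_{ij}<0$. The run stops if $m_{ij}=0$. In particular, the first step determines all the others.

Suppose four consecutive indices are $h,i,j,i$. Then $m_{ij}<0$. We also have $m_{ji}<0$. This is immediate if $h=j$. If $h=l$, it follows from $m_{li}>0$ and the zero column sum. From then on the run alternates between $i$ and $j$, and every two steps multiply the point by $m_{ij}m_{ji}/(m_{ii}m_{jj})$. This factor is less than 1 because $\mu>0$.

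The only other way to continue indefinitely is to pass through the three indices cyclically. By (8), each circuit multiplies the point by one of the left sides of (7) divided by $m_{11}m_{22}m_{33}$. So (7) implies that $V$ is finite on $H$.

Conversely, suppose (7) fails. After relabeling, the first inequality fails. Expanding gives
$$m_{11}m_{22}m_{33}-m_{12}m_{23}m_{31}=(a+b+c-d)\,\mu.$$
Hence $d\ge a+b+c$, so $m_{12}\ge m_{33}$, $m_{23}\ge m_{11}$ and $m_{31}\ge m_{22}$. These entries are therefore positive. By (8), the run from $e_3-e_2$ cycles indefinitely, with a factor at least 1 per circuit. Thus $\kappa(M)=\infty$. □

**Example 5.1.** Let
$$M_s=\begin{bmatrix}1&s&-1-s\\-1-s&1&s\\s&-1-s&1\end{bmatrix}.$$
We have $M_se=0$ and $z^TM_sz=\frac12\sum_{i<j}(z_i-z_j)^2$. By (4), $M_s\in L_*'$ for every $s$. By Theorem 5.1, $M_s\in DQ_0$ iff $-2<s<1$.

In particular, $M_1$ is a positive semidefinite $L^*$-matrix outside $DQ_0$. The obstruction is the periodic run
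$$(-1,1,0)\to(0,-1,1)\to(1,0,-1)\to(-1,1,0).$$

**Remark 5.1.** For $0<s<1$, the computation in (8) shows that a product of the linear projections $x\mapsto x-x_i(M_s)_{\cdot i}$ has the eigenvalue $-(1+s)^3$. Their products are thus unbounded, although $M_s\in DQ_0$. So Theorem 4.3 covers matrices for which the conditions of [8] and [10] fail.

## 6. The Matrices of Order Five or More

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. By the Tarski–Seidenberg theorem, $Q_0$, $L_*$ and $L^*$ are semialgebraic in each order. We show that $DQ_0$ is not when $n\ge5$.

Fix $n\ge5$. For $3/4<\beta<1$ and $0<\eta\le1/5$, put $\sigma=5/4-\beta$ and define $M=M(\beta,\eta)$ by

$$\begin{aligned}
(Mz)_1&=z_1+\tfrac14z_2-\beta z_3-z_n,\\
(Mz)_2&=z_2+\tfrac14z_3-\beta z_1,\\
(Mz)_3&=z_3+\tfrac14z_1-\beta z_2,\\
(Mz)_4&=\eta z_4+(1-\eta)z_n-\sigma(z_1+z_2+z_3),\\
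(Mz)_j&=z_j-z_{j-1}\qquad(5\le j\le n).
\end{aligned}$$

Then $p^TM=0$ for $p=(1,1,1,1,\eta,\dots,\eta)^T$. The idea is that steps at the first three indices produce an overshoot that is exponentially small as $\beta\to1$. The remaining indices amplify it by $1/\eta$ and feed it back.

**Lemma 6.1.** $M(\beta,\eta)\in L_*'$.

Proof: Let $z$ satisfy the hypothesis of (4). Then $z_n\le\dots\le z_4$.

The leading $3\times3$ block of $M$ has a strictly diagonally dominant symmetric part with positive diagonal, so it is positive definite. If $z_n=0$, this gives $z_1=z_2=z_3=0$. Then $z_4=0$, and so $z=0$. We may therefore assume $z_n=1$.

Now $z_4\ge1$, so $(Mz)_4\le0$ and
$$z_1+z_2+z_3\ge1/\sigma>2.$$
We also have $z_1\le1+\beta z_3$, $z_2\le\beta z_1$ and $z_3\le\beta z_2$. If one of $z_1,z_2,z_3$ were zero, then $z_3=0$ and $z_1,z_2\le1$, a contradiction. Hence $z>0$ and $Mz\le0$. Since $p^TM=0$, we get $Mz=0$, so $M\in L^*$.

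The same identity shows that $M$ is not an $S$-matrix, so $M\notin L_*$. □

A point of $H$ with $x_5=\dots=x_n=0$ has $x_4=-(x_1+x_2+x_3)$, and we identify it with $(x_1,x_2,x_3)$. Reading these three indices modulo 3, let $[i;a,b]$ denote the point with
$$x_i=-b,\qquad x_{i+1}=a/4,\qquad x_{i+2}=0.$$
For $b>0$, the full step at $i$ has size $b$ and leads to $[i+1;\,b,\,\beta b-a/4]$.

Write $\beta=\cos\theta$ with $0<\theta<\pi/2$. As long as the step sizes stay positive, $k$ such steps lead to $[i+k;t_{k-1},t_k]$, where
$$2^kt_k=\left(b-\frac a2\right)\frac{\sin(k+1)\theta}{\sin\theta}+\frac a2\cdot\frac{\cos(k+\frac12)\theta}{\cos\frac12\theta}. \tag{9}$$
Indeed, this sequence satisfies $t_{-1}=a$, $t_0=b$ and $t_{k+1}=\beta t_k-t_{k-1}/4$.

**Lemma 6.2.** For each $\beta\in(3/4,1)$, we have $M(\beta,\eta)\notin DQ_0$ for all sufficiently small $\eta$.

Proof: Start from $-e_1=[1;0,1]$, and let $k$ be the first index with $t_k\le0$ and $k\ge0$. It exists by (9). After $k$ steps, the first three components have sum $t_{k-1}/4-t_k>0$.

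Let $\Phi:R^3\to R^3$ be the composition of these $k$ full steps. It is continuous, positively homogeneous and independent of $\eta$. So there are $\delta>0$ and a neighborhood $U$ of $-e_1$ on which $\Phi$ is bounded and $e^T\Phi\ge\delta$.

Let $\xi\in U$. From $\Phi(\xi)$ take full steps at $4,5,\dots,n$. Each has size $\lambda=e^T\Phi(\xi)/\eta\ge\delta/\eta$, and together they lead to
$$\Phi(\xi)-\lambda e_1=\lambda\bigl(-e_1+\Phi(\xi)/\lambda\bigr).$$
If $\eta$ is small, then for every $\xi\in U$ we have $\lambda\ge1$, and the vector in parentheses lies in $U$. The procedure can thus be repeated indefinitely, adding at least 1 to the length each time. Hence $\kappa(M)=\infty$. □

**Lemma 6.3.** Let $m\ge2$ be an integer and $\beta=\cos(1/m)$. If $12(n+1)m2^{-m}<\eta\le1/5$, then $M(\beta,\eta)\in DQ_0$.

Proof: Call a full step *forced* if it is taken at the only negative component. By Lemma 3.1(ii), if forced steps of total length $B$ lead from $x$ to $x'$, then $V_N(x)\le B+V_N(x')$.

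Define vectors of $H$ by
$$f_i=e_4-e_i\ \ (1\le i\le3),\qquad f_j=\eta e_4-e_j\ \ (5\le j\le n),\qquad f_4=-\sum_{i\ne4}f_i.$$
Every $x\in H$ can be written as $x=|x|f_4+\sum_{i\ne4}(|x|-x_i)f_i$. With $W_N=\max_iV_N(f_i)<\infty$, sublinearity gives
$$V_N(x)\le(n+1)\,|x|\,W_N. \tag{10}$$

We claim that from each $f_i$, forced steps lead to a point $[l;a,b]$ with $0\le a\le2b$ and $0<b\le3/\eta$.

- For $i\le3$, we already have $f_i=[i;0,1]$.
- For $j\ge5$, the steps at $j,\dots,n$ are forced and lead from $f_j$ to $f_1$.
- From $f_4$, the steps at $j=4,\dots,n$ are forced and have sizes $3/\eta+n-j$. They lead to $(-T,1,1)$, where $T=3/\eta-1\ge14$. A forced step at 1 then gives $[2;\,T+4,\,\beta T-1]$. This has the required form because $\beta>3/4$.

Now apply (9) with $\theta=1/m$. The sine increases on $[0,1]$, and $\cos1>1/2$. Hence, for $0\le k\le m-1$,
$$0\le t_{k-1}/4\le t_k\qquad\text{and}\qquad 0<t_k\le(k+1)2^{-k}b.$$
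The point $[l+k;t_{k-1},t_k]$ has fourth component $t_k-t_{k-1}/4\ge0$. So it has exactly one negative component, and its norm in $R^n$ is $2t_k$.

Thus $m-1$ further forced steps lead to a point of norm at most $12m2^{-m}/\eta$. By (10),
$$W_N\le B+\frac{12(n+1)m2^{-m}}{\eta}\,W_N,$$
where $B$ does not depend on $N$. The coefficient of $W_N$ on the right is less than 1, so $W_N$ is bounded. By (10), $V$ is finite on $H$. □

**Theorem 6.1.** For every $n\ge5$, neither $DQ_0$ nor $L_*'\cap DQ_0$ is a semialgebraic subset of $R^{n\times n}$.

Proof: Suppose one of them is. By Lemma 6.1 and the Tarski–Seidenberg theorem,
$$g(\beta)=\sup\{\eta\in(0,1/5]\mid M(\beta,\eta)\notin DQ_0\}$$
is a semialgebraic function on $(3/4,1)$. It is well defined and positive by Lemma 6.2.

A semialgebraic function of one real variable grows at most polynomially at infinity (Bochnak, Coste and Roy [4, Section 2.6]). Applying this to $s\mapsto1/g(1-1/s)$, we obtain an integer $r$ such that $g(\beta)\ge(1-\beta)^r$ for all $\beta$ near 1.

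On the other hand, Lemma 6.3 gives
$$g\bigl(\cos(1/m)\bigr)\le12(n+1)m2^{-m}.$$
Since $1-\cos(1/m)\sim1/(2m^2)$, the two bounds are incompatible for large $m$. □
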